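# Finding and proving the optimum in the discrete $(r|p)$-centroid problem with uniform random distances

Claude

*Autonomous unpublished manuscript*

**Abstract** In the discrete $(r|p)$-centroid problem a leader selects $p$ of $m$ sites, a follower answers with $r$ sites, and every customer goes to the nearest facility. The leading exact methods prove optimality by collecting a family of follower's strategies. We analyse the problem on instances with independent uniform distances, symmetric or not. We assume that $r/p$ is fixed, $p=o(m)$, and there are sufficiently many customers, as there are in the benchmark class *Uniform*. All results hold with probability tending to one. We determine the optimal market share up to and including its second-order term. Let $N=\binom mp$. For $p=r$ we show that the smallest family that proves optimality has $N^{3-2\sqrt2+o(1)}$ members, with or without lifted inequalities, and we find the best bound given by $N^\gamma$ strategies for every fixed $\gamma>0$. Finding the optimum has a smaller exponent: for $p=r$, a new method returns an exact optimum, without a certificate, in $N^{5-2\sqrt6+\varepsilon}$ steps of polynomial cost. Enumeration takes $N^{2-o(1)}$ steps.

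**Keywords** Competitive facility location · Bi-level programming · Constraint generation · Probabilistic analysis · Lifted inequalities

## 1 Introduction

Two firms enter a market one after the other. The first, called the leader, opens $p$ facilities. The second, called the follower, sees them and opens $r$ facilities. Every customer buys from the nearest one, and ties go to the leader. The discrete $(r|p)$-centroid problem asks for the leader's choice that retains the most demand after the best reply.

The model is due to Hakimi [10]. It is $\Sigma_2^P$-hard [12], even for Euclidean distances [7]. Its most successful exact methods use a single-level program with one constraint for each follower's strategy, and generate a family $F$ of these constraints until the upper and lower bounds meet. Examples are the iterative method of Alekseeva, Kochetov and Plyasunov [3] and the branch-and-cut method of Roboredo and Pessoa [13], who also introduced lifted versions of the constraints.

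The experiments in [3] lead to two observations. First, the size of $F$ is the bottleneck, especially on the class *Uniform* of instances with random distances. Second, heuristics find the optimum on the test instances much more easily than exact methods prove it. This raises two questions. How large must $F$ be, even if it is chosen perfectly? Is the difference between finding and proving real?

Little has been proved in this direction. For the related model with a proportional choice rule, Xiao, Lv, Chen and Dai [15] construct a worst-case instance on which every follower's strategy is needed. For the single-level $p$-median problem, Ahn, Cooper, Cornuéjols and Frieze [2] analyse random instances and obtain superpolynomial lower bounds for branch-and-bound. We know of no such analysis of the $(r|p)$-centroid problem.

In this paper we answer both questions asymptotically for the class *Uniform* with $p=r$, the ratio used in all experiments of [3]. Consider for simplicity $n$ customers of unit weight, who are also the sites. Let $p=r=o(n)$ and $N=\binom np$. With probability tending to one, the following statements hold.

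- The optimal market share is $n/2-(\sqrt2-1+o(1))\sqrt{n\ln N/6}$.
- For fixed $0<\gamma\le3-2\sqrt2$, the best upper bound obtainable from $k=N^\gamma$ strategies is $n/2-(1+o(1))\sqrt{n\ln k/6}$. The smallest family that proves optimality has size $N^{3-2\sqrt2+o(1)}\approx N^{0.172}$. Lifting changes neither formula.
- An exact optimum can be found with $O(n^2N^{5-2\sqrt6+\varepsilon})$ arithmetic operations, where $5-2\sqrt6\approx0.101$.

Thus, when $p\to\infty$, the optimum can be found in less time than it takes to write down any family that proves it. The value formula, the algorithm and a lower bound $|F|\ge N^{c}$ are proved for every fixed ratio $r/p$.

Several tools are borrowed. Partial solutions behave like the continuous random energy model of Bovier and Kurkova [5], and our analysis of the greedy heuristic follows the one of Addario-Berry and Maillard [1] for that model. Truncating a second moment along partial solutions is standard for branching processes [6]. Strengthening a second moment bound by concentration is an idea of Frieze [9]. The choice of a common core in Lemma 6 comes from work on sunflowers [4]. The bi-level setting adds two difficulties. The follower's problem must be controlled for all leader's solutions at once, and the lower bound must cover families chosen with full knowledge of the instance.

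Section 2 describes the model. Section 3 determines the optimal market share, Sect. 4 the number of strategies, and Sect. 5 presents the algorithms. Sections 6 and 7 contain a comparison with published experiments and conclusions.

## 2 Problem formulation

Let $I$ be the set of $m$ sites and $J$ the set of $n$ customers. The weights are scaled so that $0<w_j\le1$. The distances $d_{ij}$ lie in $[0,1)$. Put $d(j,C)=\min_{i\in C}d_{ij}$ and $d(j,\emptyset)=1$. The letters $X$ and $Y$ denote sets of $p$ and $r$ sites. Define
$$W(X,Y)=\sum_{j:\ d(j,X)\le d(j,Y)}w_j,\qquad W(X)=\min_YW(X,Y),\qquad Opt=\max_XW(X).$$
Sites of $X$ are useless to the follower, so we always take a best reply disjoint from $X$.

**Definition 1** An instance is *uniform* if its weights are fixed and its distances are generated in one of two ways.

- *Symmetric case:* $I=J$, $d_{jj}=0$, and the values $d_{ij}=d_{ji}$ for distinct unordered pairs are independent and uniform on $(0,1)$.
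- *Bipartite case:* $I\cap J=\emptyset$, and all $d_{ij}$ are independent and uniform on $(0,1)$.

Put $N=\binom mp$ and $M=\sum_jw_j^2$. Throughout the paper we consider a sequence of uniform instances with
$$r=\rho p\ \text{ for a fixed }\rho>0,\qquad m/p\to\infty,\qquad \ln N=o(M).\tag{1}$$
The class *Uniform* of [3] corresponds to the symmetric case with unit weights or independent uniform weights, on which we may condition. There $M=\Theta(n)$, and the last two conditions reduce to $p=o(n)$. Bounded $p$ is allowed.

We write *whp* for "with probability tending to one". A statement containing $o(1)$ holds whp if it holds whp with any fixed positive error in its place. We use the quantities
$$W_0=\frac{\sum_jw_j}{1+\rho},\qquad v=\frac{\rho^2}{(1+\rho)^2(1+2\rho)},\qquad \Delta=\sqrt{2vM\ln N},\qquad \tau=\sqrt{\frac{1+\rho}{\rho}}.$$
Here $W_0$ is the share proportional to the leader's number of facilities. For $p=r$ we have $\Delta=\sqrt{M\ln N/6}$. Conditions (1) give
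$$\ln N\sim p\ln(m/p),\qquad 2^{O(p)}=N^{o(1)},\qquad \ln N=o(\Delta),\qquad\Delta=o(M).$$
The number of sets of $\kappa p$ sites is $N^{\kappa+o(1)}$, uniformly for bounded $\kappa$. This remains true inside any fixed positive fraction of $I$. We use these counts without further comment.

## 3 The optimal market share

### 3.1 Partial solutions

Let $C,D\subseteq I$ be disjoint, with $|C|\le p$ and $|D|\le r$. Complete them to sizes $p$ and $r$ by dummy sites whose distances to the customers are new independent uniform variables. Let $\pi_j(C,D)$ be the probability, over these new variables only, that the leader keeps customer $j$. If there are $q=p+r-|C|-|D|>0$ dummies, then
$$\pi_j(C,D)=u\,\mathbf 1[d(j,C)\le d(j,D)]+(1-u)\frac{p-|C|}{q},\qquad u=(1-d(j,C\cup D))^q.\tag{2}$$
Put $\sigma_j=\pi_j-1/(1+\rho)$ and
$$\Phi(C,D)=\frac1\Delta\sum_jw_j\sigma_j(C,D),\qquad S(C)=\Phi(C,\emptyset),\qquad T(C,D)=S(C)-\Phi(C,D).$$
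For disjoint $X$ and $Y$,
$$W(X,Y)=W_0+\Delta\,\Phi(X,Y)=W_0+\Delta\,\bigl(S(X)-T(X,Y)\bigr).$$
Thus $S(X)$ measures the quality of $X$ against a random follower, and $T(X,Y)$ measures how much better than random the reply $Y$ is.

**Lemma 1** *Let $C\cup C'$ be disjoint from $D\cup D'$, and let customer $j$ lie in none of these sets. Put $a=|C\cap C'|/p$ and $b=|D\cap D'|/r$. Then $\sigma_j(C,D)$ and $\sigma_j(C',D')$ have mean zero and covariance $vK(a,b)$, where*
$$K(a,b)=\frac{(1+2\rho)(\rho a+b)}{\rho\,(2+2\rho-a-\rho b)}.$$

*Proof* Completing the two pairs with different dummies changes neither the means nor the expected product. So assume that both pairs are complete. The customer ranks their $p(2+2\rho-a-\rho b)$ sites in uniformly random order, and the means are zero.

If the first site is a common leader's site, the product is $\rho^2/(1+\rho)^2$. If it is a common follower's site, the product is $1/(1+\rho)^2$. Otherwise it belongs to one pair only. It then fixes one factor, while the other still has mean zero. Summing over the cases gives the formula. □

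We need three functions derived from $K$:
$$A(a)=K(a,0)=\frac{(1+2\rho)a}{2+2\rho-a},\qquad B(b)=\frac{K(1,b)-1}{\tau^2}=\frac{(1+\rho)b}{1+2\rho-\rho b},$$
$$V(a)=K(a,1)-K(a,0)=(1+2\rho)\,\tau^2\left(\frac{1+\rho}{2+\rho-a}-\frac{2\rho}{2+2\rho-a}\right).$$
All their Taylor coefficients of positive order are positive, so they are strictly increasing and convex on $[0,1]$. Moreover, $A(0)=B(0)=0$, $A(1)=B(1)=1$ and $V(1)=\tau^2$. For $\rho=1$ the function $K$ is symmetric, $A(a)=3a/(4-a)$ and $V(a)=12/((3-a)(4-a))$.

We use the inequalities of Hoeffding and Bernstein, and Kolmogorov's exponential bounds [14, Sect. 5.2]. The latter state that if $Z$ is a sum of independent centred variables bounded by a constant, then
$$\mathbf P(Z\ge t)=\exp\Bigl(-(1+o(1))\frac{t^2}{2\operatorname{Var}Z}\Bigr)\quad\text{when }\ \frac{t}{\sqrt{\operatorname{Var}Z}}\to\infty,\ \ \frac{t}{\operatorname{Var}Z}\to0.\tag{3}$$

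Suppose that we have independent random rows indexed by some of the customers. A *row sum* is a variable $L=\Delta^{-1}\sum_j\xi_j$, where $\xi_j$ is a centred function of row $j$ and $|\xi_j|\le c_0w_j$ for a constant $c_0$. For row sums put $\langle L,L'\rangle=2\ln N\cdot\operatorname{Cov}(L,L')$ and $\|L\|^2=\langle L,L\rangle$. Bernstein's inequality gives
$$\mathbf P(L\ge u)\le N^{-u^2/\nu+o(1)}\quad\text{if }\|L\|^2\le\nu+o(1),\tag{4}$$
uniformly for bounded $u\ge0$ and $\nu$ bounded away from zero. By (3), equality holds when $u,\nu>0$ are fixed and $\|L\|^2=\nu+o(1)$.

A *statistic* is a linear combination of boundedly many values $\Phi(C,D)$ with bounded coefficients. Whenever statistics are considered together, all their leader's sets are disjoint from all their follower's sets. Deleting the $O(p)$ customers located at these sets changes each statistic by $o(1)$ and turns it into a row sum. By Lemma 1, the inner products of these row sums agree up to $o(1)$ with the bilinear form
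$$\langle\Phi(C,D),\Phi(C',D')\rangle=K(a,b),$$
which we use for statistics. In particular,
$$\langle S(C),S(C')\rangle=A(a),\qquad \langle S(C),T(C',D')\rangle=0,\qquad\langle T(C,D),T(C',D')\rangle=K(a,b)-K(a,0).\tag{5}$$

**Lemma 2** *Let $L_1,\dots,L_t$ be boundedly many pairwise orthogonal statistics of norm at most one. Then, uniformly for bounded $u\ge0$,*
$$\mathbf P(L_1^2+\dots+L_t^2\ge u)\le N^{-u+o(1)}.$$

*Proof* For each $\delta>0$ there is a finite set of unit vectors such that the event implies $\sum_i\lambda_iL_i\ge\sqrt{(1-\delta)u}$ for some vector $\lambda$ in the set. Each of these combinations has norm at most one. Apply (4) and let $\delta\to0$. □

### 3.2 Existence of good solutions

Lemma 2 limits the number of good solutions. The next lemma shows that this limit is attained.

**Lemma 3** *Let $\kappa\in\{1,\rho\}$, and let $G$ contain a fixed positive fraction of the sites. Suppose that row sums $Q(D)$ and $U(Z)$ are given for all $D,Z\subseteq G$ with $|D|\le|Z|=\kappa p$. Assume that, uniformly,*
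$$\langle Q(D),Q(D')\rangle=f\Bigl(\frac{|D\cap D'|}{\kappa p}\Bigr)+o(1),\qquad\langle U(Z),Q(Z)\rangle=o(1),\qquad\|U(Z)\|\le1+o(1),$$
*where $0\le f(b)\le b$ and $f(1)=1$. Fix $0<s<\sqrt\kappa$ and $\varepsilon>0$, and put $c=v\varepsilon^2/(9c_0^2)$. For large $N$, with probability at least $1-N^{-c}$, at least $N^{\kappa-s^2-\varepsilon}$ sets $Z$ satisfy $Q(Z)\ge s-\varepsilon$ and $|U(Z)|\le\varepsilon$.*

*Proof* Fix $0<\delta<\min\{s/2,\ \varepsilon/3,\ c/(4s)\}$. Call $Z$ *good* if $s\le Q(Z)\le s+\delta$ and $L\le\delta$ for each $L$ in the list
$$U(Z),\qquad -U(Z),\qquad Q(D)-f\bigl(|D|/(\kappa p)\bigr)\,Q(Z)\quad(D\subseteq Z).$$
Each of these $N^{o(1)}$ row sums has norm at most $1+o(1)$ and inner product $o(1)$ with $Q(Z)$. Applying (4) to $sQ(Z)+\delta L$, we get
$$\mathbf P(Q(Z)\ge s,\ L>\delta)\le N^{-s^2-\delta^2+o(1)}.$$
Also $\mathbf P(Q(Z)>s+\delta)\le N^{-(s+\delta)^2+o(1)}$, whereas $\mathbf P(Q(Z)\ge s)=N^{-s^2+o(1)}$. Hence the number $\zeta$ of good sets satisfies $\mathbf E\zeta=N^{\kappa-s^2+o(1)}$.

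Let $D=Z\cap Z'$ have size $b\kappa p$. If both sets are good, then $Q(D)\le f(b)s+2\delta$, and so
$$Q(Z)+Q(Z')-Q(D)\ge(2-f(b))s-2\delta.$$
The left side has squared norm $2-f(b)+o(1)$. By (4), this event has probability at most $N^{-(2-f(b))s^2+4s\delta+o(1)}$. There are at most $N^{\kappa(2-b)+o(1)}$ such pairs, and $f(b)s^2\le\kappa b$. Therefore $\mathbf E\zeta^2\le(\mathbf E\zeta)^2N^{4s\delta+o(1)}$. The Paley–Zygmund inequality gives $\mathbf P(\zeta\ge\mathbf E\zeta/2)\ge N^{-4s\delta-o(1)}$.

Let $\Psi$ be the $\lceil N^{\kappa-s^2-\varepsilon}\rceil$-th largest of the numbers $\min\{Q(Z)-s,\,-|U(Z)|\}$. We have shown that $\mathbf P(\Psi\ge-\delta)>N^{-c}$ for large $N$. Changing row $j$ changes $\Psi$ by at most $2c_0w_j/\Delta$. By the bounded differences inequality [11], each of the two events $\pm(\Psi-\mathbf E\Psi)\ge\varepsilon/3$ has probability at most
$$\exp\Bigl(-\frac{2(\varepsilon/3)^2\Delta^2}{4c_0^2M}\Bigr)=N^{-c}.$$
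The upper tail bound forces $\mathbf E\Psi\ge-\delta-\varepsilon/3$. The lower tail bound then gives $\mathbf P(\Psi<-\varepsilon)\le N^{-c}$. □

**Lemma 4** *Fix $\varepsilon>0$ and $s,g>0$ with $s^2+g^2=1$. The following statements hold whp.*

(i) *At least $N^{g^2-\varepsilon}$ sets $X$ satisfy $S(X)\ge s-\varepsilon$.*

(ii) *For every $X$ there is a disjoint $Y$ with $T(X,Y)\ge\sqrt{1+\rho}-\varepsilon$.*

(iii) *If $p=r$, then for every $X$ there is a disjoint $Y$ with $S(Y)\ge s-\varepsilon$ and $T(X,Y)\ge s+g-\varepsilon$.*

*Proof* We first remove the dependence caused by symmetry. Fix a small $\eta>0$ and a set $G_0$ of $\lfloor\eta m\rfloor$ sites with $\sum_{j\in G_0\cap J}w_j^2\le\eta M$. By Hoeffding's inequality, the customers in $G_0\setminus(C\cup D)$ contribute more than $t$ in absolute value to $\Phi(C,D)$ with probability at most $2N^{-vt^2/\eta}$. There are $N^{1+\rho+o(1)}$ pairs $(C,D)$, so whp all these contributions are $O(\sqrt\eta)$. By Lemma 2, whp all values $\Phi(C,D)$ are $O(1)$.

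Now delete the customers in $G_0$ and multiply all sums by $\sqrt{M/M'}$, where $M'=\sum_{j\in J\setminus G_0}w_j^2$. Whp this changes every $\Phi(C,D)$ by $O(\sqrt\eta)$. Since $\eta$ is arbitrary, it suffices to prove the lemma for the modified sums.

The rows $(d_{ij})_{i\in G_0}$, $j\in J\setminus G_0$, are independent. Lemma 3 with $\kappa=1$, $Q=S$, $U=0$ and $f=A$ gives (i).

For (ii) and (iii), fix $X$ and also delete the customers in $X$, at a cost of $o(1)$. Consider sets $D,Y\subseteq G_0\setminus X$ and $\kappa=\rho$. For (ii) take
$$Q(D)=T(X,D)/\tau,\qquad U=0,\qquad f=B.$$
For (iii), formula (2) gives $S(D)=T(\emptyset,D)$, and we regard $S(D)$ as this statistic. Put $R(D)=T(X,D)-T(\emptyset,D)$ and take
$$Q=sS+gR,\qquad U=gS-sR,\qquad f=s^2A+g^2(V-1).$$
By (5), $\langle S(D),S(D')\rangle=A(b)$, $\langle S(D),R(D')\rangle=0$ and $\langle R(D),R(D')\rangle=V(b)-1$. In both cases $f$ is convex with $f(0)=0$ and $f(1)=1$, and the inner products are those required by Lemma 3.

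Condition on the distances from $X$ to the remaining customers. The terms of $Q$ and $U$ remain centred, since the conditional mean of $\sigma_j(X,D)$ is $\sigma_j(X,\emptyset)$. Each conditional inner product has the form
$$\frac1{M'}\sum_jw_j^2\,\varphi(d(j,X)),$$
where $\varphi$ is one of $O(p^3)$ uniformly bounded functions, determined by the sizes of the two sets and of their intersection. Its mean is the unconditional inner product. By Hoeffding's inequality and (1), all these quantities are within $(\ln N/M)^{1/3}=o(1)$ of their means, except with probability at most $N^{-2}$. Outside this event Lemma 3 applies conditionally.

Split $G_0\setminus X$ into $k$ nearly equal parts. Apply Lemma 3 in each part, with a small error and a level close to $\sqrt\rho$. Its constant $c$ does not depend on $k$, and the parts are conditionally independent. For a fixed $k>2/c$ they all fail with probability at most $N^{-2}$.

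A union bound over the $N$ sets $X$ shows that, for any fixed $\varepsilon'>0$, whp every $X$ has a disjoint $Y$ with $Q(Y)\ge\sqrt\rho-\varepsilon'$ and $|U(Y)|\le\varepsilon'$. This gives (ii), because $\tau\sqrt\rho=\sqrt{1+\rho}$. It gives (iii), because $S=sQ+gU$ and $R=gQ-sU$. □

### 3.3 The value of the game

**Theorem 1** *For uniform instances satisfying* (1), *whp*
$$Opt=W_0-\bigl(\sqrt{1+\rho}-1+o(1)\bigr)\Delta.$$
*Moreover, whp every $X$ that maximizes $\sum_jw_j(1-d(j,X))^r$ satisfies $W(X)\ge Opt-o(\Delta)$.*

*Proof* Lemmas 2 and 4(i) give $\max_X|S(X)|\le1+o(1)$ and $\max_XS(X)=1+o(1)$ whp. By Lemma 2 and a union bound, whp all disjoint pairs satisfy
$$S(X)^2+T(X,Y)^2/\tau^2\le1+\rho+o(1).$$
Together with Lemma 4(ii), this gives for all $X$
$$S(X)-\tau\sqrt{1+\rho-S(X)^2}-o(1)\ \le\ \frac{W(X)-W_0}{\Delta}\ \le\ S(X)-\sqrt{1+\rho}+o(1).\tag{6}$$
At a maximizer of $S$ both bounds equal $1-\sqrt{1+\rho}+o(1)$. By (2), maximizing $S(X)$ is the same as maximizing the sum in the statement. □

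Thus the follower obtains more than the proportional share. Up to an error $o(\Delta)$, the leader's problem is the $p$-median problem with costs $w_j(1-(1-d_{ij})^r)$.

## 4 The number of follower's strategies

### 4.1 A single-level reformulation

We recall the formulation used in [3, 13]. A lifted inequality is given by a strategy $Y$ and a map $H:Y\to I$, which names a replacement for each site in case the leader occupies it. Let $I_j(Y,H)$ consist of the sites $i$ such that $d_{ij}\le d(j,Y)$ and, if $i\in Y$, also $d_{ij}\le d_{H(i)j}$. The identity map gives the *plain* inequality of $Y$.

For a family $F$ of pairs $(Y,H)$, let $UB(F)$ be the maximum of $W$ subject to
$$\sum_{i\in I}x_i=p,\qquad \sum_{i\in I}z_{ij}=1,\qquad z_{ij}\le x_i,\qquad x_i,z_{ij}\in\{0,1\},$$
$$W\le\sum_{j\in J}\ \sum_{i\in I_j(Y,H)}w_jz_{ij},\qquad (Y,H)\in F.\tag{7}$$
If $x$ encodes $X$, then the right side of (7) is at most $W(X,Y)$. On the other hand, $UB(F)\ge Opt$ for every $F$, by [13] or by Lemma 5 below.

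**Definition 2** A family $F$ *proves optimality* if $UB(F)=Opt$. We denote by $UB_k$ the minimum of $UB(F)$ over all families with at most $k$ members.

The family, including its maps $H$, may depend on the instance in any way.

**Theorem 2** *Consider uniform instances satisfying* (1).

(i) *There is $c=c(\rho)>0$ such that whp $UB_{N^c}\ge Opt+c\Delta$.*

(ii) *If $p=r$, then for every fixed $\gamma>0$, whp*
$$UB_{N^\gamma}=W_0-\bigl(\min\{\sqrt\gamma,\ \sqrt2-1\}+o(1)\bigr)\Delta.$$

(iii) *If $p=r$, then whp the smallest family that proves optimality has $N^{3-2\sqrt2+o(1)}$ members.*

*The same statements hold if only plain inequalities are allowed.*

The proof occupies Sects. 4.2–4.4.

### 4.2 Lifted inequalities

One lifted inequality is worth at most $N^{o(1)}$ plain ones.

**Lemma 5** *For each pair $(Y,H)$ there is a collection of at most $2^{p+3r}$ strategies with the following property. If $z$ assigns every customer to a nearest site of $X$, then the right side of* (7) *is at least $W(X,Y')$ for some $Y'$ in the collection that is disjoint from $X$.*

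*Proof* Fix a set $I_0$ of $p+r$ sites, and take all $r$-subsets of $Y\cup H(Y)\cup I_0$. Given $X$, the set $(Y\cup H(Y\cap X))\setminus X$ has at most $r$ elements. Extend it by sites of $I_0\setminus X$ to an $r$-set $Y'$.

Suppose that customer $j$ is assigned to $i$ and stays with the leader against $Y'$. Then $d_{ij}\le d(j,X\cup Y')$. Since $X\cup Y'$ contains $Y\cup H(Y\cap X)$, we get $i\in I_j(Y,H)$. □

### 4.3 One strategy excludes few solutions

Fix $0<g<1$ and put $s=\sqrt{1-g^2}$. For $\eta\ge0$ consider the following system in real variables $a,l_1,l_2,l_3$:
$$l_1\ge s\sqrt{1-A(a)}-\eta,\qquad l_2^2+l_3^2\le\rho+\eta,\tag{8}$$
$$l_1^2+l_3^2\le1-a+\eta.\tag{9}$$
Let $\Gamma(g)$ be the supremum of
$$\sqrt{V(a)}\;l_2+\sqrt{\tau^2-V(a)}\;l_3\tag{10}$$
over its solutions with $\eta=0$ and $0\le a<1$.

**Lemma 6** *Fix $0<\varepsilon<g^2$. Whp, for every collection $\mathcal Y$ of at most $N^{g^2-\varepsilon}$ strategies there is a set $X$ such that $\Phi(X,Y)\ge s-\Gamma(g)-\varepsilon$ for all $Y\in\mathcal Y$ disjoint from $X$.*

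*Proof* We exhibit about $N^{g^2}$ leader's solutions and show that no strategy does well against more than $N^{\varepsilon/2}$ of them.

By compactness, choose $0<\eta<\min\{s,\varepsilon/2\}$ so that (10) is less than $\Gamma(g)+\varepsilon/2$ on all solutions of (8)–(9) with $0\le a\le1-\varepsilon/4$.

Call $C$ a *core* if $a=|C|/p\le1-\varepsilon/4$. For a core $C\subseteq X$ and a strategy $Y$ disjoint from $X$, define
$$L_1=\frac{S(X)-S(C)}{\sqrt{1-A(a)}},\qquad L_2=\frac{T(C,Y)}{\sqrt{V(a)}},\qquad L_3=\frac{T(X,Y)-T(C,Y)}{\sqrt{\tau^2-V(a)}}.$$
The denominators are bounded away from zero. By (5), these statistics are orthonormal, and $L_2,L_3$ are orthogonal to $S(X)$. The value of (10) at $(a,L_1,L_2,L_3)$ is $T(X,Y)$.

*Step 1: there are many regular solutions.* Put $\eta'=\eta^2/10$. Call $X$ *regular* if $S(X)\ge s-\eta'$ and $(a,L_1,L_2,L_3)$ satisfies (8) for all cores $C\subseteq X$ and all $Y$ disjoint from $X$. Suppose that $S(X)\ge s-\eta'$ but $X$ is not regular.

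If the first inequality in (8) fails, then $L=L_1-\sqrt{1-A(a)}\,S(X)$ is less than $-0.9\eta$. Hence $S(X)^2+L^2\ge s^2+6\eta'$. The statistic $L$ is orthogonal to $S(X)$ and has norm at most one. There are $N^{1+o(1)}$ pairs $(X,C)$.

If the second inequality fails, then $S(X)^2+L_2^2+L_3^2\ge\rho+s^2+6\eta'$. There are $N^{1+\rho+o(1)}$ triples $(X,C,Y)$.

By Lemma 2, the expected number of such irregular sets $X$ is at most $N^{g^2-6\eta'+o(1)}$. By Markov's inequality and Lemma 4(i), whp there are at least $\frac12N^{g^2-\eta'}$ regular sets.

*Step 2: a bound for nearly disjoint extensions of a core.* Let $k$ be a large constant. A *flower* is a tuple $(C,Y,X_1,\dots,X_k)$ such that every $X_i$ contains the core $C$, every $X_i$ is disjoint from $Y$, and
$$\sum_{i\ne h}|(X_i\cap X_h)\setminus C|\le p-|C|.\tag{11}$$
The sum is over ordered pairs. Let $L_1^i,L_3^i$ be the statistics associated with $X_i$, and let $\bar L_1,\bar L_3$ be their averages over $i$. With $a_{ih}=|X_i\cap X_h|/p$, convexity gives
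$$\langle L_1^i,L_1^h\rangle=\frac{A(a_{ih})-A(a)}{1-A(a)}\le\frac{a_{ih}-a}{1-a},\qquad \langle L_3^i,L_3^h\rangle=\frac{V(a_{ih})-V(a)}{\tau^2-V(a)}\le\frac{a_{ih}-a}{1-a}.$$
By (11), the orthogonal statistics $k\bar L_1$ and $k\bar L_3$ have squared norms at most $k+1$. For each $a$ there are at most $N^{1+\rho+k(1-a)+o(1)}$ flowers. By Lemma 2, whp every flower satisfies
$$k^2(\bar L_1^2+\bar L_3^2)\le(k+1)\bigl(2+\rho+k(1-a)\bigr).$$
We choose $k$ so large that this implies $\bar L_1^2+\bar L_3^2\le1-a+\eta$.

*Step 3: finding a flower.* Assume the conclusions of Steps 1 and 2. Say that $Y$ *excludes* $X$ if they are disjoint and $T(X,Y)\ge\Gamma(g)+\varepsilon/2$. Suppose that some $Y$ excludes all members of a collection $\mathcal A$ of more than $N^{\varepsilon/2}$ regular sets.

Let $\mathcal A_C$ denote the members of $\mathcal A$ that contain $C$. Choose $C$ maximal by inclusion subject to
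$$|\mathcal A_C|\ge k^{-2|C|}|\mathcal A|.$$
The empty set satisfies this condition, so $C$ exists. Since $N^{\varepsilon/2-o(1)}\le|\mathcal A_C|\le N^{1-a+o(1)}$, the set $C$ is a core for large $N$.

By maximality, each site outside $C$ lies in less than a $k^{-2}$ fraction of the members of $\mathcal A_C$. For independent uniform members $X_1,\dots,X_k$ of $\mathcal A_C$, the left side of (11) therefore has expectation at most $p-|C|$. So some choice gives a flower.

The statistic $L_2$ is the same for all $X_i$. By regularity and convexity, $(a,\bar L_1,L_2,\bar L_3)$ satisfies (8). By Step 2 it satisfies (9). The value of (10) at this point is the average of the numbers $T(X_i,Y)$, which is at least $\Gamma(g)+\varepsilon/2$. This contradicts the choice of $\eta$.

Consequently, the members of $\mathcal Y$ exclude at most $N^{g^2-\varepsilon/2}$ regular sets in total. By Step 1, some regular $X$ is not excluded. For this $X$ and all disjoint $Y\in\mathcal Y$,
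$$\Phi(X,Y)\ge s-\eta'-\Gamma(g)-\varepsilon/2\ge s-\Gamma(g)-\varepsilon.\qquad\square$$

It remains to estimate $\Gamma$.

**Lemma 7** *For every $\rho$ we have $\limsup_{g\to0}\Gamma(g)<\sqrt{1+\rho}$. If $\rho=1$ and $0<g\le\sqrt2-1$, then $\Gamma(g)\le s+g$.*

*Proof* For $\eta=0$ and $a<1$, the system gives
$$l_3^2\le1-a-s^2(1-A(a))=\frac{(1-a)\bigl((2+2\rho)g^2-a\bigr)}{2+2\rho-a}.\tag{12}$$
Hence $a\le(2+2\rho)g^2$ and $|l_3|\le g$. So the upper limit is at most
$$\sqrt{\rho V(0)}=\sqrt{\frac{1+2\rho}{2+\rho}}<\sqrt{1+\rho}.$$

Now let $\rho=1$ and $g\le\sqrt2-1$. Then $a\le4g^2<0.7$. We have the identity
$$(4-a)(g-0.45a)^2-(1-a)(4g^2-a)=a\,\psi(a),$$
where
$$\psi(a)=1-3.6g+3g^2+(0.9g-0.19)a-0.2025a^2.$$
The function $\psi$ is concave. We have $\psi(0)>0$ because $g<0.42$, and $\psi(4g^2)\ge0$ by the identity. So $\psi\ge0$ on $[0,4g^2]$. Since $g-0.45a>0$, inequality (12) gives $|l_3|\le g-0.45a$. Therefore
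$$\phi:=\arcsin|l_3|\le\arcsin g-0.45a.$$

The function $V(a)-1$ is convex and vanishes at zero, and $V(0.7)-1<0.582<\sin0.63$. By concavity of the sine, $V(a)-1\le\sin(0.9a)$ on $[0,0.7]$. Define $\theta\in[0,\pi/4]$ by $V(a)=2\cos^2\theta$. Then $\cos2\theta\le\sin(0.9a)$, so $\theta\ge\pi/4-0.45a$. It follows that
$$0<\pi/4-\arcsin g\le\theta-\phi\le\pi/4.$$
Finally, $l_2\le\cos\phi$ and $\tau^2=2$. So (10) is at most
$$\sqrt2\cos(\theta-\phi)\le\sqrt2\cos(\pi/4-\arcsin g)=s+g.\qquad\square$$

### 4.4 Proof of Theorem 2

*Lower bounds.* Let $0<\gamma<g^2<1$. By Lemma 5, a family of at most $N^\gamma$ inequalities yields a collection $\mathcal Y$ of at most $N^{\gamma+o(1)}$ strategies. Take the set $X$ from Lemma 6 and assign each customer to its nearest site in $X$. We obtain, whp,
$$UB_{N^\gamma}\ge W_0+\bigl(s-\Gamma(g)-o(1)\bigr)\Delta.$$

For small $g$, Lemma 7 gives $s-\Gamma(g)>1-\sqrt{1+\rho}$. With Theorem 1 this proves (i).

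Let $p=r$. If $\sqrt\gamma<\sqrt2-1$, let $g$ decrease to $\sqrt\gamma$ and use $s-\Gamma(g)\ge-g$. This gives the lower bound in (ii). For larger $\gamma$ that bound follows from $UB(F)\ge Opt$. Since $(\sqrt2-1)^2=3-2\sqrt2$, comparison with Theorem 1 gives the lower bound in (iii).

*Upper bounds.* Let $p=r$. Fix $0<g<1$ and a small $\varepsilon>0$, and put
$$\mathcal G=\{Z\subseteq I:\ |Z|=p,\ S(Z)\ge s-\varepsilon\}.$$
By Lemma 2 and Markov's inequality, $|\mathcal G|\le N^{g^2+3\varepsilon}$ whp. By Lemma 4(iii), whp every $X\notin\mathcal G$ has a disjoint $Y\in\mathcal G$ with
$$\Phi(X,Y)\le(s-\varepsilon)-(s+g-\varepsilon)=-g.\tag{13}$$
Let $F$ consist of the plain inequalities of the members of $\mathcal G$ and of one best reply to each member. Then $|F|\le2|\mathcal G|$ and
$$UB(F)\le\max\{Opt,\ W_0-g\Delta\}.$$
Taking $g$ slightly below $\min\{\sqrt\gamma,1\}$ proves the upper bound in (ii). If $g$ is slightly above $\sqrt2-1$, then $UB(F)=Opt$ whp by Theorem 1. This proves (iii). □

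### 4.5 Consequences for the iterative method

The method of [3] keeps a family $F$ and a lower bound $W'$. At each iteration it finds a solution $X$ of the single-level system with $W>W'$, adds the inequality of a best reply to $X$, and replaces $W'$ by $\max\{W',W(X)\}$. It stops when no such solution exists.

**Corollary 1** *Consider uniform instances satisfying* (1) *with $p=r$, and fix $\delta>0$. Whp every run of the method ends with $|F|\ge N^{3-2\sqrt2-\delta}$. With a suitable initial family and lower bound, whp every run ends with $|F|\le N^{3-2\sqrt2+\delta}$.*

*Proof* The final family proves optimality, which gives the first claim. For the second, start from the inequalities of $\mathcal G$ with $g$ slightly above $\sqrt2-1$. Take $W'=W(X_0)$, where $X_0$ maximizes $S$. By Theorem 1 and (13), only members of $\mathcal G$ can be found. None is found twice. □

The lower bound equally applies to the total number of inequalities (7) generated by a branch-and-cut method for this formulation. A fixed relative gap does not remove the difficulty.

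**Corollary 2** *For each $\delta>0$ there are $\alpha,\varepsilon>0$ with the following property. In the symmetric case with unit weights, $p=r=\lfloor\alpha n\rfloor$ and large $n$, with probability at least $1-\delta$ every family with $UB(F)\le(1+\varepsilon)Opt$ has at least $2^{\varepsilon n}$ members.*

*Proof* By Theorems 1 and 2, the inequality $UB_{N^{0.09}}\ge Opt+0.1\Delta$ holds whp along every sequence with $p/n\to0$. Hence there is $\alpha\in(0,1/2)$ such that it holds with probability at least $1-\delta$ whenever $1\le p\le\alpha n$. For $p=\lfloor\alpha n\rfloor$, both $\ln N$ and $\Delta$ are of order $n$, while $Opt\le n$. □

## 5 Finding an optimal solution

### 5.1 Framework of the method

Figure 1 shows a method that builds the solutions of both players one site at a time. It discards every partial solution that falls below an explicit threshold. The parameter $\delta>0$ is a small constant. The point of the analysis is that whp this pruning loses neither an optimal solution nor a best reply to any surviving solution.

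> 1. Put $\mathcal C_0=\{\emptyset\}$. For $t=1,\dots,p$, let $\mathcal C_t$ consist of all sets $C$ obtained by adding one site to a member of $\mathcal C_{t-1}$ such that $S(C)\ge A(t/p)-\delta^2$.
> 2. For each $X\in\mathcal C_p$ put $\mathcal D_0(X)=\{\emptyset\}$. For $t=1,\dots,r$, let $\mathcal D_t(X)$ consist of all sets $D$ obtained by adding one site outside $X$ to a member of $\mathcal D_{t-1}(X)$ such that $T(X,D)/\tau\ge\sqrt\rho\,B(t/r)-\delta$.
> 3. If some list is empty, report failure. Otherwise return a pair $(X,Y)$ that attains $\max_{X\in\mathcal C_p}\min_{Y\in\mathcal D_r(X)}W(X,Y)$.

**Fig. 1** The threshold method

**Theorem 3** *Consider uniform instances satisfying* (1), *and put*
$$\beta=\max\Bigl\{\bigl(\sqrt{2+2\rho}-\sqrt{1+2\rho}\bigr)^2,\ \bigl(\sqrt{1+2\rho}-\sqrt{1+\rho}\bigr)^2\Bigr\}.$$
*For every $\varepsilon>0$ there is $\delta>0$ such that whp the threshold method returns an optimal $X$ and a best reply to it, using $O(mnN^{\beta+\varepsilon})$ arithmetic operations. For $p=r$ we have $\beta=5-2\sqrt6$.*

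*Proof* Let $X$ and $Y$ be disjoint. For $C\subseteq X$ and $D\subseteq Y$, put $a=|C|/p$, $b=|D|/r$ and
$$L=S(C)-A(a)S(X),\qquad L'=\bigl(T(X,D)-B(b)T(X,Y)\bigr)/\tau.$$
By (5), both are orthogonal to $S(X)$ and $T(X,Y)$. Their squared norms are $A(a)-A(a)^2$ and $B(b)-B(b)^2$, which are at most $1/4$. By Lemma 2, whp all such tuples satisfy
$$S(X)^2+4L^2\le1+o(1),\qquad S(X)^2+T(X,Y)^2/\tau^2+4L'^2\le1+\rho+o(1).\tag{14}$$

Let $X$ be optimal. Theorem 1 and (6) give $S(X)\ge1-o(1)$. By (14), $L=o(1)$ for every $C\subseteq X$. So all subsets of $X$ pass the test of Step 1, and $X\in\mathcal C_p$.

Now let $X$ be any member of $\mathcal C_p$, and let $Y$ be a best reply. Then $S(X)\ge1-\delta^2$, and Lemma 4(ii) gives $T(X,Y)/\tau\ge\sqrt\rho-o(1)$. By (14), $|L'|\le\delta/\sqrt2+o(1)$ for every $D\subseteq Y$. So all subsets of $Y$ pass the test of Step 2. Thus Step 3 computes $W(X)$ exactly for every $X\in\mathcal C_p$, and its output is optimal.

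It remains to bound the lists. If $A(a)>\delta^2$, Lemma 2 gives
$$\mathbf E|\mathcal C_{ap}|\le N^{a-(A(a)-\delta^2)^2/A(a)+o(1)}\le N^{a-A(a)+2\delta^2+o(1)}.$$
If $A(a)\le\delta^2$, the last bound follows by counting all sets. Similarly, apply Lemma 2 to $S(X)$ and $T(X,D)/(\tau\sqrt{B(b)})$, omitting the second statistic when $\sqrt\rho\,B(b)\le\delta$. This gives
$$\mathbf E\sum_{X\in\mathcal C_p}|\mathcal D_{br}(X)|\le N^{\rho(b-B(b))+2\delta^2+2\sqrt\rho\,\delta+o(1)}.$$

Both $A$ and $B$ have the form $(1-c)t/(1-ct)$, with $c=1/(2+2\rho)$ and $c=\rho/(1+2\rho)$, respectively. With $y=1-ct$,
$$t-\frac{(1-c)t}{1-ct}=\frac1c\Bigl(2-c-y-\frac{1-c}{y}\Bigr)\le\frac{(1-\sqrt{1-c})^2}{c}.$$
Hence $a-A(a)\le\beta$ and $\rho(b-B(b))\le\beta$. By Markov's inequality, whp the lists have total size at most $N^{\beta+O(\delta)}$.

Each member has at most $m$ extensions, and each extension is tested by (2) in $O(np)$ operations. Duplicates are removed by sorting. Factors polynomial in $p$ and $\ln N$ are $N^{o(1)}$, so the bound follows for small $\delta$. □

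The method gives no certificate, and it may err on a vanishing fraction of instances.

### 5.2 A greedy heuristic

A polynomial-time version already comes close to the optimum. Start from the empty set and, $p$ times, add the site that increases $S$ most. Denote the result by $X_{\rm gr}$.

**Theorem 4** *For uniform instances satisfying* (1) *with $p=r$, whp $W(X_{\rm gr})\ge Opt-0.009\,\Delta$.*

For comparison, a set chosen independently of the distances has $S(X)=o(1)$ whp. By (6) it loses at least $(1-o(1))\Delta$.

*Proof* Fix $0<\varepsilon<1$ and a set $C$ with $|C|=t<p$. Put $h_t=A((t+1)/p)-A(t/p)=\Theta(1/p)$. Condition on the distances from $C$. For $i\notin C$ write
$$\Delta\bigl(S(C\cup\{i\})-S(C)\bigr)=\sum_jw_j\xi_{ij},\qquad \xi_{ij}=\sigma_j(C\cup\{i\},\emptyset)-\sigma_j(C,\emptyset).$$
The terms with $j\in C\cup\{i\}$ are nonnegative, and we drop them. Each remaining $\xi_{ij}$ is a centred function of $d_{ij}$ bounded by one.

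By (2), $\xi_{ij}$ differs from a constant by at most $(1-d_{ij})^r$, so its conditional variance is at most $1/(2r+1)$. This variance depends only on $d(j,C)$, and its mean is $vh_t$ by Lemma 1. By Hoeffding's inequality, except with probability at most $N^{-3}$, the sum has conditional variance $(1+o(1))vMh_t$ for every $i$.

By (3), the sum then reaches $(1-\varepsilon)\Delta\sqrt{h_t/p}$ with probability at least $(p/m)^{1-\varepsilon}$. Each distance affects the sums of at most two sites $i$. Finner's inequality [8] states that if every one of a set of independent variables affects at most two of the events $E_i$, then $\mathbf P(\bigcap_iE_i)\le\prod_i\mathbf P(E_i)^{1/2}$. So all sites fail with probability at most
$$\exp\bigl(-\tfrac12(m-p)(p/m)^{1-\varepsilon}\bigr)\le N^{-3}.$$

By a union bound over all $C$, whp every greedy step from a set of size $t$ increases $S$ by at least $(1-\varepsilon)\sqrt{h_t/p}$. The Cauchy–Schwarz inequality gives
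$$\sum_{t=0}^{p-1}\sqrt{h_t/p}\ \ge\ \int_0^1\sqrt{A'(a)}\,da=2\sqrt3\,\ln\frac43>0.9965.$$
Thus $S(X_{\rm gr})\ge0.9965$ whp. The left side of (6) is then greater than $-0.423$, whereas $1-\sqrt2<-0.414$. □

## 6 Comparison with computational experiments

We have run no new experiments. For the class *Uniform* with unit weights, $n=100$ and $p=r=5$, Table 5 of [3] reports optimal values from 47 to 51. Nine of the ten are below one half of the market. The final families have between 35 and 143 members.

The leading terms of Theorems 1 and 2 give about 43 for the value and 22 for the smallest family. So the theorems should not be read as numerical predictions at this size. The proofs neglect, among other terms, the ratio $p/\ln N$, which is about $0.28$ here and decreases only logarithmically in $m/p$. Likewise, the factor $2^{O(p)}$ in Lemma 5 leaves room for lifting to help in practice.

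## 7 Conclusions

For uniform instances satisfying (1) with $p=r$, we have determined the exponent of the number of follower's strategies needed to prove optimality. No starting solution, selection rule or choice of the maps $H$ can bring it below $3-2\sqrt2$. A simple initial family attains it: the best solutions of a $p$-median problem, used as strategies of the follower. The optimum itself can be found whp with any exponent above $5-2\sqrt6$.

Our lower bounds concern the inequalities (7), and other kinds of optimality proof may be shorter. For $p\ne r$ we have shown that the family must have size at least $N^c$, but its exact exponent is open. The regime in which $p/m$ is not small, including the ratio $1/3$ singled out in [3], and the class *Euclidean* also remain open.

## References

1. Addario-Berry, L., Maillard, P.: The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129 (2018)
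2. Ahn, S., Cooper, C., Cornuéjols, G., Frieze, A.: Probabilistic analysis of a relaxation for the $k$-median problem. Math. Oper. Res. **13**(1), 1–31 (1988)
3. Alekseeva, E., Kochetov, Y., Plyasunov, A.: An exact method for the discrete $(r|p)$-centroid problem. J. Glob. Optim. **63**, 445–460 (2015)
4. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. Math. **194**(3), 795–815 (2021)
5. Bovier, A., Kurkova, I.: Derrida's generalized random energy models 2: models with continuous hierarchies. Ann. Inst. H. Poincaré Probab. Stat. **40**(4), 481–495 (2004)
6. Bramson, M.: Maximal displacement of branching Brownian motion. Commun. Pure Appl. Math. **31**(5), 531–581 (1978)
7. Davydov, I., Kochetov, Y., Plyasunov, A.: On the complexity of the $(r|p)$-centroid problem in the plane. TOP **22**(2), 614–624 (2014)
8. Finner, H.: A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. **20**(4), 1893–1901 (1992)
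9. Frieze, A.M.: On the independence number of random graphs. Discrete Math. **81**(2), 171–175 (1990)
10. Hakimi, S.L.: Locations with spatial interactions: competitive locations and games. In: Mirchandani, P.B., Francis, R.L. (eds.) Discrete Location Theory, pp. 439–478. Wiley, New York (1990)
11. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148–188. Cambridge University Press, Cambridge (1989)
12. Noltemeier, H., Spoerhase, J., Wirth, H.: Multiple voting location and single voting location on trees. Eur. J. Oper. Res. **181**, 654–667 (2007)
13. Roboredo, M.C., Pessoa, A.A.: A branch-and-cut algorithm for the discrete $(r|p)$-centroid problem. Eur. J. Oper. Res. **224**(1), 101–109 (2013)
14. Stout, W.F.: Almost Sure Convergence. Academic Press, New York (1974)
15. Xiao, Z., Lv, W., Chen, W.-K., Dai, Y.-H.: An efficient delayed variable-and-constraint generation framework for the sequential competitive facility location problem. arXiv:2612.08849 (2026)
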